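# The complete size–gap trade-off for linear formulations of multi-period traffic routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A customer is routed over $T$ periods in a network with $m$ arcs and pays a penalty whenever its path changes. We determine how many inequalities a linear formulation needs, in the worst case over networks, to bound the cheapest plan within any fixed factor $\rho$. The formulation is chosen before the non-negative arc costs are known.

If it must serve all penalties that vary over time by at most a fixed factor $\Delta$, the answer is $\Theta(mT\lambda_k(T))$ with $k=1+\lfloor(\rho-1)/\Delta\rfloor$. Here $\lambda_1(T)=T$, and $\lambda_2,\lambda_3,\lambda_4,\dots$ are the inverse Ackermann hierarchy $\log,\log\log,\log^*,\dots$. The best gap at size $O(mT)$ is $\Theta(\Delta\,\alpha(T))$. If the formulation may depend on the penalties and $\rho$ is not an integer, the answer is $\Theta(mT\lambda_{\lfloor\rho\rfloor}(T))$, however much the penalties vary.

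The lower bounds allow arbitrary auxiliary variables and hold on acyclic networks of polynomial size with long paths. They follow from one structure theorem: on these networks, the limitations of any formulation of size $s$ can be read from a family of $O(s/m)$ time intervals.

*Keywords:* OR in telecommunications; Routing; Extended formulations; Integrality gap; Lower bounds

## 1. Introduction

A satellite operator that moves a customer to another route usually owes that customer a discount. Routes must therefore be planned for many periods at once. Gamvros and Raghavan (2012) introduced this multi-period traffic routing (MPTR) problem and stressed that their model applies to general graphs. They judged a flow formulation too large. Instead they used one variable for each *super-path*, that is, each sequence of paths a customer might follow, and generated these variables by pricing.

A planner who wants a compact model can introduce one flow for every time interval in which the customer might keep its path. This gives the same bound as the super-path model, but takes order $mT^2$ variables per customer, while the data have size $mT$. In this paper we ask how much size can be saved by accepting a weaker bound.

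Table 1 gives the answer. The *gap* $\rho$ is the factor by which the linear bound may fall short of the optimum. The *spread* $\Delta$ bounds the ratio of the customer's largest penalty to its smallest. As $\rho$ grows, the order of the required size drops at $1+\Delta,\ 1+2\Delta,\dots$ and nowhere else.

**Table 1.** Worst-case size of a formulation that is independent of costs and penalties, for fixed $\rho$ and $\Delta$.

| Gap | Number of inequalities |
|---|---|
| $1\le\rho<1+\Delta$ | $\Theta(mT^2)$ |
| $1+\Delta\le\rho<1+2\Delta$ | $\Theta(mT\log T)$ |
| $1+2\Delta\le\rho<1+3\Delta$ | $\Theta(mT\log\log T)$ |
| $1+3\Delta\le\rho<1+4\Delta$ | $\Theta(mT\log^*T)$ |
| $1+(k-1)\Delta\le\rho<1+k\Delta$ | $\Theta(mT\lambda_k(T))$ |

In particular, formulations of linear size cannot have a constant gap on all networks, even with equal penalties. We also show that knowing the penalties in advance removes the dependence on $\Delta$ for non-integer gaps, but leaves the hierarchy in place.

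These results concern general networks. They do not apply to the three-arc routes of a geosynchronous fleet, where all paths can simply be listed. They bound the size of formulations and say nothing about the running time of pricing algorithms.

### 1.1. Related literature

The closest published work is that of Lamothe et al. (2023). They observe that the pricing method of Gamvros and Raghavan can take exponential time, and replace it by one shortest path computation per time interval. The exact formulation of size $O(mT^2)$ follows from this recursion by the standard passage from dynamic programs to linear programs (Martin et al., 1990). Trading strength for size is a familiar device in lot sizing (Van Vyve and Wolsey, 2006). We know of no published superlinear lower bound for formulations of MPTR.

Lower bounds for arbitrary formulations go back to Yannakakis (1991), and were extended to approximations by Braun et al. (2015) and Chan et al. (2016). We borrow the decomposition of a slack function into well-spread components from Göös et al. (2016) and Kothari et al. (2017). The opposition between long paths and node colorings comes from Karchmer and Wigderson (1990). The general lower bound theorems in this literature lose polynomial factors. We can afford only a constant factor, so the main work here is a new way of counting inequalities.

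The functions $\lambda_k$ enter through the range query bounds of Yao (1982) and Alon and Schieber (1987). Those bounds concern families of sets. Our contribution is to show that they also govern arbitrary linear formulations of MPTR.

Section 2 defines the problem and gives the basic upper bound. Section 3 proves the structure theorem, and Section 4 derives the trade-off. Section 5 concludes. The Appendix treats penalties that are known in advance.

## 2. Problem formulation

Let $G$ be a directed network with $m$ arcs, an origin and a destination. A super-path is a sequence $P=(P_1,\dots,P_T)$ of origin–destination paths. Set $x_{at}=1$ if $a\in P_t$, and $z_t=1$ if $P_t\ne P_{t+1}$; all other entries are zero. When $z_t=1$ we say that $P$ is rerouted at *boundary* $t$. Given arc costs $c\ge0$ and penalties $e>0$, the pricing problem is

$$\mathrm{OPT}(c,e)=\min_P\ (c\cdot x+e\cdot z).$$

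This is also MPTR with one customer and ample capacity.

A *formulation* is a system of linear equations and inequalities, together with a linear map to $(x,z)$-space, such that every super-path is the image of a feasible point. Its *size* is the number of inequalities. Let $\mathrm{LP}(c,e)$ be the infimum of $c\cdot x+e\cdot z$ over the system. The formulation has *$\Delta$-gap* at most $\rho$ if

$$\mathrm{OPT}(c,e)\le\rho\,\mathrm{LP}(c,e)\qquad\text{whenever } c\ge0 \text{ and } \max_t e_t\le\Delta\min_t e_t .$$

An *interval* is a non-empty set of consecutive periods. Let $N_k(T)$ be the least size of a family of subsets of $[1,T]$ such that every interval is a union of at most $k$ members. Clearly $N_1(T)=T(T+1)/2$, and we put $\lambda_1(T)=T$. For $k\ge2$, $\lambda_k(T)$ denotes the function $\lambda(k,T)$ of Alon and Schieber (1987). It is non-decreasing and unbounded, and $\lambda_k(2T)\le\lambda_k(T)+O(1)$. We write $\alpha$ for the inverse Ackermann function.

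We use the following results from their paper; for (F2) see also Yao (1982).

* **(F1)** For fixed $k\ge2$, $N_k(T)=\Omega(T\lambda_k(T))$. Conversely, there are $O(T\lambda_k(T))$ intervals such that every interval is a disjoint union of at most $k$ of them.
* **(F2)** For a fixed constant $C$, $N_k(T)\le CT$ implies $k=\Omega(\alpha(T))$. Conversely, there are $O(T)$ intervals such that every interval is a disjoint union of $O(\alpha(T))$ of them.
* **(F3)** For fixed $k\ge2$, a rooted forest on $T$ nodes has a set of $O(T\lambda_k(T))$ links from nodes to ancestors such that each node reaches each of its ancestors in at most $k$ links.

Given a family $\mathcal I$ of intervals, the *interval system* has, for each $I\in\mathcal I$, a variable $y_I\ge0$ and a non-negative origin–destination flow $f_I$ of value $y_I$. It imposes

$$\sum_{I\ni t}y_I=1,\qquad x_{at}=\sum_{I\ni t}f_{Ia},\qquad v_t=\sum_{I:\ \max I=t}y_I\quad(t<T). \tag{1}$$

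The first equations say that $y$ is a unit flow from boundary $0$ to boundary $T$. Decompose $y$ into partitions of the horizon, and each $f_I$ into paths and cycles. This gives a random super-path that uses arc $a$ in period $t$ with probability at most $x_{at}$, and is rerouted at $t$ with probability at most $v_t$. Hence

$$\mathrm{OPT}(c,e)\le c\cdot x+e\cdot v. \tag{2}$$

**Proposition 1.** *If every interval is a disjoint union of at most $k$ members of $\mathcal I$, then every network has a formulation of size $O(m(|\mathcal I|+T))$ with $\Delta$-gap at most $1+(k-1)\Delta$.*

**Proof.** Add all prefixes and suffixes of $[1,T]$ to $\mathcal I$. To (1) add the constraints $0\le z\le v$ and $\sum_t v_t\le k\sum_t z_t$.

Consider the maximal intervals on which a super-path is constant. The first and last are in $\mathcal I$, and each of the others splits into at most $k$ members. So every super-path is represented.

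At any feasible point,
$$e\cdot(v-z)\le(k-1)\max_t e_t\sum_t z_t\le(k-1)\Delta\,e\cdot z.$$
The claim follows from (2). □

The decomposition does not increase arc loads. One copy of this formulation per customer, joined by the capacity constraints, therefore gives a bound within the same factor of the super-path bound for MPTR.

## 3. Lower bound approach

### 3.1. Overview

To force a rerouting inside an interval $J$, we take a random cut of the network. We make some of its arcs costly in the first period of $J$, and the rest costly in the last period.

A formulation that detects this *obstacle* must account for the arcs that cross the cut backwards. We show that a typical inequality does so for only a constant number of arcs, and for each of them on behalf of only one interval. A typical arc is thus associated with few intervals. Obstacles that escape these intervals go undetected.

### 3.2. The network and its costs

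Fix $T\ge2$, an integer $R$ with $1\le R\le T$, and an integer

$$Q\ge\max\{Q_0,\ (T+1)^{R+1},\ 8T^5\},$$

where $Q_0$ is a sufficiently large absolute constant. Put $\delta=1/(4T^4)$, $B=Q^{13}$ and $n=Q^{1200}$. We have not tried to reduce the exponents.

The network $G(T,R,Q)$ consists of $R$ *stages* in series. Each stage is a *bypass* arc in parallel with a layered graph. The layered graph is a sequence of $8T^5$ *blocks*, each block is a sequence of $B$ *cells*, and each cell has three layers of $n$ nodes. Consecutive layers of a stage are completely joined. The start of the stage is joined to its first layer, and its last layer is joined to its end.

An arc from the first to the second layer of a cell is a *test arc*. If $L$ is the total number of layers, then
$$L\le3Q^2B,\qquad m\le Ln^2,$$
and each stage has at least $m/(3R)$ test arcs.

A *pattern* is a sequence $b=(b_0<\dots<b_R)$ in $\{0,\dots,T\}$. There are at most $Q$ patterns. The *windows* of $b$ are $H_i(b)=[b_{i-1}+1,b_i]$.

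Let $p\in[n]^L$ be a choice of one node per layer. The super-path $P(b,p)$ crosses stage $i$ along $p$ during $H_i(b)$, and along the bypass in all other periods. Its total penalty is $e(b)=\sum_i e_{b_i}$, where $e_0=e_T=0$.

Let $\sigma$ color the layer nodes with $0$ and $1$, and let $\sigma(p)\in\{0,1\}^L$ be the color string of $p$. If a string reads $\omega_1,\dots,\omega_{3B}$ on a block, pad it with $\omega_0=0$ and $\omega_{3B+1}=1$. An *ascent* in that block is a position $u$ with $(\omega_u,\omega_{u+1})=(0,1)$. Every string has an ascent in every block. Whether a position is an ascent can be read from a single arc of the path.

A *layout* consists of

* a pattern $b$;
* intervals $J_1,\dots,J_g$, where $g\le T$ and each $J_h$ has at least two periods and lies in a window $H_{i(h)}(b)$;
* for each $h$, a block of stage $i(h)$, called block $h$, these blocks being distinct.

A layout and a coloring define arc costs $c$ as the sum of the following unit charges.

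* For $J_h=[j,j']$, an ascent in block $h$ is charged in period $j$ if its position is $2$ modulo $3$, and in period $j'$ otherwise. The bypass of stage $i(h)$ is charged in period $j$.
* For $1\le i<R$, the bypass of stage $i$ is charged in period $b_i$. The arcs entering the first layer of stage $i$ are charged in period $b_i+1$.

**Proposition 2.** *A super-path pays at least one unit of routing cost for each $J_h$ on which it is constant, and one more for each of $b_1,\dots,b_{R-1}$ at which it is not rerouted.*

**Proof.** A path kept throughout $J_h$ either uses the bypass or has an ascent in block $h$. A path kept across $b_i$ either uses the bypass of stage $i$ or enters its first layer. The charges add. □

Assume from now on that all $e_t\le1$. For any pattern $b'$,

$$\operatorname{cost}P(b',p)=\kappa(b')+\sum_h\#\{\text{ascents of }\sigma(p)\text{ in block }h\text{ charged during }H_{i(h)}(b')\}. \tag{3}$$

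Here $\kappa(b')$ does not depend on $p$, $0\le\kappa(b')\le4T$, and $\kappa(b)=e(b)$. In particular, all these costs are at most $2L$.

### 3.3. Decomposing the slacks

Fix a formulation of size $s\le mT^2$, and a feasible point representing each $P(b',p)$. Let $q_r(b',p)\ge0$ be the slack of inequality $r$ at that point. Discard the functions $q_r$ that vanish identically, and scale the others to have maximum $1$. These functions do not depend on $\sigma$.

Suppose that $V=\mathrm{LP}(c,e)\ge0$ for costs as above. Let $S(b',\omega)$ be the right side of (3) for the color string $\omega$, minus $V$. Linear programming duality gives multipliers $\pi_r\ge0$ with

$$S(b',\sigma(p))=\sum_r\pi_r\,q_r(b',p)\qquad\text{for all }b',p. \tag{4}$$

Since $S\le2L$, each $\pi_r$ is at most $2L$.

A distribution $\nu$ on $[n]^L$ has *anchor* $Z$ if every $p$ in its support contains the node set $Z$, and
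$$\Pr_\nu[Y\subseteq p]\le n^{-|Y|/6}$$
for every node set $Y$ disjoint from $Z$.

**Lemma 1.** *For each $r$ and $b'$ we can write*
$$n^{-L}q_r(b',\cdot)=\sum_Z w_r(b',Z)\,\nu_{r,b',Z},$$
*where $w_r\ge0$, the distribution $\nu_{r,b',Z}$ has anchor $Z$, and $\sum_{|Z|=j}w_r(b',Z)\le n^{-5j/6}$ for every $j$.*

**Proof.** Regard the left side as a measure. While its remaining mass $\mu$ is positive, take an inclusion-maximal set $Z$ such that the points containing $Z$ have mass at least $n^{-|Z|/6}\mu$. Remove these points as one component. By maximality, the normalized component has anchor $Z$. No set $Z$ is chosen twice.

Since $q_r\le1$, the removed mass is at most $n^{-|Z|}$. Hence $\mu\le n^{-5j/6}$ when a set of size $j$ is first chosen. This bounds the total mass of all components with $|Z|=j$. □

Put $W(b',Z)=\sum_r\pi_r w_r(b',Z)$. Averaging (4) over $p$ gives

$$\sum_Z W(b',Z)\le2L. \tag{5}$$

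We identify an arc with the set of its two ends, so an arc can be an anchor.

### 3.4. Local tests

A *local test* assigns to each $p$ a function $\varphi_p:\{0,1\}^L\to\mathbb R$ with $\sum_\omega|\varphi_p(\omega)|\le Q$. The function $\varphi_p$ may depend on $\sigma$, but only through the colors of a fixed set $\Gamma(p)$ of at most $Q^{20}$ nodes, none of which lies on $p$. For $Z\subseteq p$ define

$$\Psi_Z(p)=2^{|Z|}\sum_{\omega\text{ agreeing with }\sigma\text{ on }Z}\varphi_p(\omega).$$

The next lemma says that a local test sees only anchors of size at most two.

**Lemma 2.** *Fix at most $2^{Q^{17}}$ local tests. With probability at least $0.9$, a uniformly random $\sigma$ has the following property. For each of these tests, each layout and $e$ with $V\ge0$, all multipliers satisfying (4), and each pattern $b'$,*

$$\Big|\ \mathbb E_p\sum_\omega\varphi_p(\omega)S(b',\omega)-\sum_r\pi_r\sum_{|Z|\le2}w_r(b',Z)\,\mathbb E_{\nu_{r,b',Z}}\Psi_Z\ \Big|\le Q^{-2}, \tag{6}$$

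*where $p$ is uniform in the first term.*

**Proof.** Put $\Psi(p)=2^L\varphi_p(\sigma(p))$, and let $\nu$ have anchor $Z$. We first compare $\mathbb E_\nu\Psi$ with $\mathbb E_\nu\Psi_Z$. Expanding the indicator of $\omega=\sigma(p)$ on the layers that miss $Z$ gives

$$\mathbb E_\nu[\Psi-\Psi_Z]=2^{|Z|}Q\sum_{Y\ne\emptyset}X_Y,\qquad X_Y=\mathbb E_{p\sim\nu}\Big[\gamma_{p,Y}\prod_{u\in Y}(-1)^{\sigma(p_u)}\Big].$$

Here $Y$ ranges over sets of such layers, $|\gamma_{p,Y}|\le1$, and $\gamma_{p,Y}$ depends only on the colors of $\Gamma(p)\cup Z$.

Let $\ell=2Q^{100}$, and expand $\mathbb E_\sigma X_Y^\ell$ using independent samples $p^1,\dots,p^\ell$ from $\nu$. A term vanishes unless every node $p^i_u$ with $u\in Y$ lies in $p^j\cup\Gamma(p^j)$ for some $j\ne i$. In that case, at least half of the $\ell|Y|$ pairs $(i,u)$ have such a $j<i$, or at least half have such a $j>i$.

Fix the direction and a set of $\ell|Y|/2$ pairs. There are at most $2\cdot2^{\ell|Y|}$ choices. Reveal the samples in that direction. The earlier samples and their sets $\Gamma$ contain at most $2\ell Q^{20}$ nodes. By the anchor property, the chosen pairs all hit such nodes with probability at most $(2\ell Q^{20}n^{-1/6})^{\ell|Y|/2}$. Therefore
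$$\|X_Y\|_\ell\le2\theta^{|Y|},\qquad\text{where }\theta=4Q^{-40}.$$

Summing over $Y$ gives $\|\sum_Y X_Y\|_\ell\le2((1+\theta)^L-1)\le4L\theta$. By Markov's inequality, except with probability $2^{-\ell}$,

$$|\mathbb E_\nu[\Psi-\Psi_Z]|\le2^{|Z|}\xi,\qquad\text{where }\xi=8QL\theta\le Q^{-23}. \tag{7}$$

Apply (7) to each test and each component from Lemma 1. Apply it also to the uniform distribution, with $Z=\emptyset$, for each test multiplied by an indicator that prescribes at most two entries of $\omega$. There are at most $2^{Q^{18}}$ applications, so all hold with probability at least $0.9$. None of these events involves $\pi$, $e$ or $V$.

Now multiply (4) by $\Psi(p)$ and average over $p$. The function $S(b',\cdot)$ is a constant of magnitude at most $2L$ plus at most $2L$ of the indicators just described. So the left side is within $4L\xi$ of the first term of (6).

On the right side, replacing $\Psi$ by $\Psi_Z$ for $|Z|\le2$ changes the value by at most $8L\xi$, by (5). The remaining components contribute in absolute value at most

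$$2Ls\sum_{j\ge3}n^{-5j/6}\,2^j(Q+\xi)\le64L^2T^2Q\,n^{-1/2}.$$

The three errors sum to less than $Q^{-2}$. □

### 3.5. Extracting the intervals

For a test arc $a$ put $\bar w_r(a)=\sum_{b'}w_r(b',a)$. The *list* of inequality $r$ consists of the test arcs with $\bar w_r(a)>0$, in a fixed order of non-increasing $\bar w_r$.

Let $a$ be on this list and lie in stage $i$. A pattern $b'$ is *significant* for $(r,a)$ if $w_r(b',a)\ge Q^{-7}\bar w_r(a)$. Define

$$I_r(a)=\bigcap_{b'\text{ significant}}H_i(b').$$

This set is an interval or is empty, and it does not depend on $\sigma$.

An arc is *level* if its ends have the same color. It is *descending* if its tail has color $1$ and its head has color $0$. Inequality $r$ *holds* $a$ if $a$ is among the first $Q$ arcs of its list and no arc up to and including $a$ is level.

We now attach a family $\mathcal I(a)$ of intervals to every test arc.

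* Call $a$ *crowded* if it is among the first $Q$ arcs of more than $QT^2$ lists. In that case $\mathcal I(a)$ contains all intervals.
* Otherwise, recolor the ends of $a$ to make it descending. Then $\mathcal I(a)$ consists of the non-empty sets $I_r(a)$ for which $r$ holds $a$ under this recoloring.

The family $\mathcal I(a)$ depends only on the colors of a fixed set $\Gamma(a)$ of at most $2Q^3$ nodes, which excludes the ends of $a$.

**Lemma 3.** *With probability at least $0.4$, a random $\sigma$ satisfies both of the following:*

*(a) $\sum_a|\mathcal I(a)|\le41s$;*

*(b) any $Q$ consecutive arcs of any list include a level arc.*

**Proof.** Any $j$ distinct test arcs contain a forest with at least $\sqrt j$ edges. So the probability that none of them is level is at most $2^{-\sqrt j}$. Thus (b) fails with probability at most $sm\,2^{-\sqrt Q}\le0.1$.

Conditioning one arc to be descending multiplies a probability by at most four. The uncrowded arcs therefore contribute at most $4s\sum_{j\ge1}2^{-\sqrt j}\le20s$ to (a) in expectation, and at most $40s$ with probability at least $1/2$. There are at most $s/T^2$ crowded arcs, and they contribute at most $s$. □

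A family *covers* a pair of intervals $(J,H)$ if it has a member $I$ with $J\subseteq I\subseteq H$. Given a layout, a test arc $a$ of block $h$ is *open* if $\mathcal I(a)$ does not cover $(J_h,H_{i(h)}(b))$. Open descending arcs carry little dual weight.

**Lemma 4.** *Let $\sigma$ satisfy Lemma 3(b), and satisfy (6) for every test that is the indicator of one fixed string. Then, for every layout with $V\ge0$ and every $h$,*
$$\sum_{a\text{ open and descending in block }h}W(b,a)\le9B/Q^4 .$$

**Proof.** For the indicator of a string $\omega$, all terms on the right of the difference in (6) are non-negative. Hence
$$4\sum_{a\text{ colored as in }\omega}W(b',a)\le S(b',\omega)+1.$$
Each of the two constant strings has one ascent per block, so (3) gives $S\le5T$ for them. It follows that

$$\sum_{a\text{ level}}W(b',a)\le3T. \tag{8}$$

Suppose that $J_h=[j,j']$ is not contained in $H_{i(h)}(b')$. If $j$ is outside this window, let $\omega$ read $101$ on every cell of block $h$. Otherwise $j'$ is outside it, and we use $100$. Let $\omega$ be $0$ elsewhere. At most one ascent of block $h$ is charged during the window, so again $S\le5T$. Thus

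$$\sum_{a\text{ descending in block }h}W(b',a)\le2T\qquad\text{if }J_h\not\subseteq H_{i(h)}(b'). \tag{9}$$

Divide the terms $\pi_r w_r(b,a)$, with $a$ open and descending in block $h$, into three groups.

1. *The pattern $b$ is not significant for $(r,a)$.* By (5), these terms total at most $Q^{-7}\cdot Q\cdot2L\le6B/Q^4$.

2. *The pattern $b$ is significant and $r$ holds $a$.* Then $I_r(a)\subseteq H_{i(h)}(b)$. Since $a$ is open, $J_h\not\subseteq I_r(a)$. So some significant $b'$ has $J_h\not\subseteq H_{i(h)}(b')$, and $w_r(b,a)\le Q^7w_r(b',a)$. By (9), these terms total at most $Q^7\cdot Q\cdot2T\le2B/Q^4$.

3. *The pattern $b$ is significant and $r$ does not hold $a$.* By the definition of holding and Lemma 3(b), a level arc precedes $a$ in the list. Charge $a$ to the nearest such arc $a'$. Then $w_r(b,a)\le\bar w_r(a')$, and each $a'$ is charged at most $Q$ times in this list. By (8), these terms total at most $Q\cdot Q\cdot3T\le B/Q^4$. □

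### 3.6. The structure theorem

**Theorem 1.** *For every formulation of size $s$ on $G(T,R,Q)$ there is a family $\mathcal I$ of at most $250Rs/m$ intervals with the following property.*

*Let $b$ be a pattern. Let $J_1,\dots,J_g$, with $g\le T$, be intervals of at least two periods such that $J_h\subseteq H_{i(h)}(b)$ and $\mathcal I$ covers none of the pairs $(J_h,H_{i(h)}(b))$. Then there are costs $c\ge0$ for which the conclusion of Proposition 2 holds, and yet*
$$\mathrm{LP}(c,e)\le e(b)+1/Q\qquad\text{whenever all }e_t\le1.$$

**Proof.** If $s>mT^2$, take all intervals; then $g=0$ and $P(b,p)$ itself costs $e(b)$. So assume $s\le mT^2$.

*The tests.* We define one test for each layout. A cell of block $h$ is *free* for $p$ if the test arc $a$ of $p$ in that cell is open and $\Gamma(a)\cap p=\emptyset$. Call $p$ *good* if each of the $g$ blocks has at least $\delta B/4$ free cells. If $p$ is not good, put $\varphi_p=0$.

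If $p$ is good, choose a uniformly random free cell in each of the $g$ blocks. Let $\omega^*$ be $0$ outside these blocks. Inside block $h$, let it be $0$ through the first layer of the chosen cell and $1$ afterwards. Let $\omega^{h,uv}$ be $\omega^*$ with the first two entries of that cell replaced by $u,v$. Writing $[\omega]$ for the indicator of a string, let $\varphi_p$ be the average, over the choices of cells, of

$$[\omega^*]+\sum_h\Big([\omega^{h,00}]+[\omega^{h,11}]-[\omega^{h,01}]-[\omega^{h,10}]\Big). \tag{10}$$

Its absolute values sum to at most $4T+1\le Q$. It depends on $\sigma$ only through the sets $\Gamma(a)$ that miss $p$, where $a$ ranges over the test arcs of $p$. So it is a local test.

There are at most $Q(T^2L+1)^T$ layouts and $2^L$ strings. We may therefore fix $\sigma$ satisfying Lemma 3, and Lemma 2 for all these tests and all indicators of strings.

*The family.* Call a pair $(J,H)$ *exposed* in stage $i$ if $\mathcal I(a)$ fails to cover it for at least a fraction $\delta$ of the test arcs $a$ of that stage. There are at most $T^4$ pairs. So at least three quarters of these arcs cover every pair that is not exposed. Among them choose an arc $a_i$ for which $|\mathcal I(a_i)|$ is at most twice the average over the stage.

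Put $\mathcal I=\bigcup_i\mathcal I(a_i)$. Then
$$|\mathcal I|\le\frac{2\cdot41s}{m/(3R)}\le\frac{250Rs}{m},$$
and a pair that $\mathcal I$ does not cover is exposed in every stage.

*The costs.* Let $b$ and the $J_h$ be as in the statement. The pair $(J_h,H_{i(h)}(b))$ is exposed in stage $i(h)$. So in at least $(\delta/2)\cdot8T^5=T$ blocks of that stage, at least a fraction $\delta/2$ of the test arcs fail to cover it. Choose distinct such blocks for $h=1,\dots,g$. This layout and $\sigma$ define $c$, and Proposition 2 applies.

For uniform $p$, the test arcs in different cells are independent. By Chebyshev's inequality, $p$ has fewer than $\delta B/4$ open arcs in a given chosen block with probability at most $8/(\delta B)$. The probability that $p$ meets $\Gamma(a)$ for one of its own test arcs $a$ is at most $2LQ^3/n$. Hence $p$ is good with probability at least $1/2$.

*The bound.* If $V<0$ there is nothing to prove. Otherwise we apply (6) to the test of this layout, with $b'=b$.

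The function (10) has total mass one. In block $h$, the strings $\omega^{h,00}$, $\omega^{h,11}$ and $\omega^{h,01}=\omega^*$ have one ascent each, while $\omega^{h,10}$ has two. The corrections for the other blocks cancel there. So the signed number of ascents in block $h$ is $1+(1+1-1-2)=0$. By (3), the first term of (6) equals
$$(e(b)-V)\Pr[p\text{ is good}].$$

Now take $Z\subseteq p$ with $|Z|\le2$. The $h$th correction in (10) has zero marginal on the layers of $Z$, unless $Z$ is the test arc of the chosen cell. In that case the marginal of (10) is $[00]+[11]-[10]$.

Thus $\Psi_Z(p)\ge0$ unless $Z$ is an open descending arc. For such an arc, its cell is chosen with probability at most $4/(\delta B)$, so $\Psi_Z(p)\ge-16/(\delta B)$. Lemma 4 and (6) now give

$$(V-e(b))\Pr[p\text{ is good}]\le\frac{16}{\delta B}\cdot T\cdot\frac{9B}{Q^4}+Q^{-2}\le\frac1{2Q},$$

where we used $T/\delta\le Q$. Therefore $V\le e(b)+1/Q$. □

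## 4. Size versus gap

We first translate Theorem 1 into a statement about $N_k$.

**Proposition 3.** *Let $Q\ge\Delta$, $k\ge1$ and $T'=\lceil(T+1)/R\rceil-1$. If a formulation of size $s$ on $G(T,R,Q)$ has $\Delta$-gap less than*
$$\frac{Rk\Delta+R-1}{R+2}, \tag{11}$$
*then $s\ge m\,(N_k(T')-T')/(250R)$.*

**Proof.** Take $\mathcal I$ from Theorem 1, and let $\mathcal I^+$ be $\mathcal I$ together with all singletons. Call an interval *hard* if it is not a union of at most $k$ members of $\mathcal I^+$.

In a hard interval $H$, put $j_1=\min H$. Let $j_{h+1}$ be the first period after $j_h$ for which $\mathcal I$ does not cover $([j_h,j_{h+1}],H)$. Each $[j_h,j_{h+1}-1]$ lies in a member of $\mathcal I^+$ contained in $H$. Since $H$ is hard, $j_2,\dots,j_{k+1}$ all exist in $H$. This gives $k$ uncovered intervals, no two of which contain the same boundary in their interior.

Suppose that some pattern $b$ has $R$ hard windows. Apply Theorem 1 to the resulting $Rk\le T$ intervals. Set $e_t=1/\Delta$ at the boundaries of $b$ and $e_t=1$ elsewhere. Proposition 2 and Theorem 1 give

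$$\mathrm{OPT}\ge Rk+\frac{R-1}{\Delta},\qquad \mathrm{LP}\le\frac{R+1}{\Delta}+\frac1Q\le\frac{R+2}{\Delta}.$$

This contradicts the assumed gap, so no such pattern exists.

Label each boundary $t\in\{0,\dots,T\}$ with the largest number of adjacent hard intervals in a sequence ending at $t$. All labels lie in $\{0,\dots,R-1\}$. Hence some boundaries $t_0<\dots<t_{T'}$ share a label, and no interval between two of them is hard.

Map each $I\in\mathcal I^+$ to the set of indices $i$ for which $I$ meets $[t_{i-1}+1,t_i]$. Every interval of $[1,T']$ is then a union of at most $k$ images. There are at most $|\mathcal I|+T'$ non-empty images, so $N_k(T')\le|\mathcal I|+T'$. □

### 4.1. Fixed gap

**Theorem 2.** *Fix $\rho\ge1$ and $\Delta\ge1$, and put $k=1+\lfloor(\rho-1)/\Delta\rfloor$.*

*(a) Every network has a formulation of size $O(mT\lambda_k(T))$ with $\Delta$-gap at most $\rho$.*

*(b) For all large $T$ there is an acyclic network with $m\le T^{O(1)}$ arcs on which every such formulation has size $\Omega(mT\lambda_k(T))$.*

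*The implied constants depend only on $\rho$ and $\Delta$.*

**Proof.** We have $1+(k-1)\Delta\le\rho<1+k\Delta$. Part (a) follows from Proposition 1 and (F1), using all intervals when $k=1$.

For (b), the ratio (11) tends to $1+k\Delta$ as $R$ grows. Fix $R$ so that it exceeds $\rho$, and take the least admissible $Q\ge\Delta$. Then $T'=\Theta(T)$ and $N_k(T')-T'=\Omega(T\lambda_k(T))$. Apply Proposition 3. □

### 4.2. Linear size and large spread

Taking $R=1$ gives bounds whose constants do not depend on the spread.

**Theorem 3.** *Let $T\ge2$ and $\Delta\ge1$. Every network has a formulation of size $O(mT)$ with $\Delta$-gap $O(\Delta\,\alpha(T))$. Conversely, there is an acyclic network with $m\le(T\Delta)^{O(1)}$ arcs on which:*

*(a) for each constant $C$ and large $T$, every formulation of size at most $CmT$ has $\Delta$-gap $\Omega(\Delta\,\alpha(T))$, with the implied constant depending only on $C$;*

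*(b) every formulation with $\Delta$-gap less than $\Delta/3$ has size at least $mT(T-1)/500$.*

**Proof.** The upper bound follows from Proposition 1 and (F2). For the lower bounds, take $R=1$ and the least admissible $Q\ge\Delta$. Then $T'=T$ and (11) equals $k\Delta/3$. Part (b) is the case $k=1$ of Proposition 3.

For (a), let $k$ be largest with $N_k(T)>(250C+1)T$. By (F2), $k=\Omega(\alpha(T))$. By Proposition 3, the gap is at least $k\Delta/3$. □

Choosing $\Delta=T$ in (b) shows that, on these networks, formulations of size $o(mT^2)$ have a gap that is a positive power of the input size.

## 5. Concluding remarks

We have determined the order of the worst-case size of a cost-independent formulation for one customer of MPTR, at every fixed gap and spread. At each point of the trade-off, a formulation with one flow per selected time interval is optimal up to a constant factor.

The networks in our proof are polynomial in $T$ but very large, and the argument needs paths that cross a cut many times. It would be useful to know the trade-off for networks with short paths, or for horizons much longer than the number of arcs. We also do not know whether semidefinite formulations can do better.

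## Appendix. Penalties known in advance

During column generation the arc costs change while the penalties stay fixed. It is therefore natural to let the formulation depend on $e$, and to require $\mathrm{OPT}(c,e)\le\rho\,\mathrm{LP}(c,e)$ only for that $e$ and all $c\ge0$.

**Theorem 4.** *Fix a non-integer $\rho>1$ and put $k=\lfloor\rho\rfloor$. For every network and every positive penalty vector there is such a formulation of size $O(mT\lambda_k(T))$, with a constant depending only on $\rho$. In the worst case, size $\Omega(mT\lambda_k(T))$ is necessary.*

**Proof.** The proof of Theorem 2(b) with $\Delta=1$ uses only $e=(1,\dots,1)$, so it gives the lower bound. For $k=1$, the exact formulation gives the upper bound.

Let $k\ge2$. Choose $\varepsilon>0$ with $1+(k-1)(1+\varepsilon)\le\rho$, and round each $e_t$ up to a power $\hat e_t$ of $1+\varepsilon$. Regard the interval $[i+1,j]$ as a *link* between boundaries $i$ and $j$. Take all links that meet $0$ or $T$. Among the other boundaries add the following links, omitting any that are undefined or degenerate.

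1. Link each $t$ to the nearest boundary on either side whose rounded penalty is at most $\hat e_t/(4k)$.
2. Form the forest in which the parent of $t$ is the nearest boundary to its right with rounded penalty at most $\hat e_t$. Form the corresponding forest to the left. Add the links of (F3) for both.
3. For each rounded value $\mu$, apply (F1) to the ordered set $V_\mu=\{t:\mu\le\hat e_t\le4k\mu\}$. With each resulting link, include the links obtained by moving one or both ends rightwards to the first boundary of rounded penalty at most $\mu$. Do the same leftwards.

Each boundary lies in a bounded number of the sets $V_\mu$, so there are $O(T\lambda_k(T))$ links.

We claim that any $0<i<j<T$ are joined by an increasing chain of links whose intermediate boundaries have total rounded penalty at most $(k-1)(\hat e_i+\hat e_j)/2$. By symmetry, assume $\mu=\hat e_j\le\hat e_i$.

If $\hat e_i\le4k\mu$, take a chain of at most $k$ links within $V_\mu$. Move its intermediate points rightwards as in step 3, and delete repetitions. No point passes $j$. At most $k-1$ intermediate points remain, each of rounded penalty at most $\mu$.

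Otherwise, step 1 links $i$ to some $i'\le j$ with $\hat e_{i'}\le\hat e_i/(4k)$. A boundary of least rounded penalty in $[i',j]$ is reached from $i'$ by following parents in the first forest, and from $j$ by following parents in the second. Step 2 therefore completes a chain with at most $2k$ intermediate points. Each has rounded penalty at most $\hat e_i/(4k)$, so their total is at most $\hat e_i/2$. This proves the claim.

Use these links in (1), and add $z\ge0$ and $e\cdot v\le\rho\,e\cdot z$. By the claim, every super-path is represented. By (2), the gap is at most $\rho$. □

## References

Alon, N., Schieber, B., 1987. Optimal preprocessing for answering on-line product queries. Technical Report 71/87, Tel Aviv University. arXiv:2406.06321.

Braun, G., Fiorini, S., Pokutta, S., Steurer, D., 2015. Approximation limits of linear programs (beyond hierarchies). Mathematics of Operations Research 40 (3), 756–772.

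Chan, S.O., Lee, J.R., Raghavendra, P., Steurer, D., 2016. Approximate constraint satisfaction requires large LP relaxations. Journal of the ACM 63 (4), Article 34.

Gamvros, I., Raghavan, S., 2012. Multi-period traffic routing in satellite networks. European Journal of Operational Research 219, 738–750.

Göös, M., Lovett, S., Meka, R., Watson, T., Zuckerman, D., 2016. Rectangles are nonnegative juntas. SIAM Journal on Computing 45 (5), 1835–1869.

Karchmer, M., Wigderson, A., 1990. Monotone circuits for connectivity require super-logarithmic depth. SIAM Journal on Discrete Mathematics 3 (2), 255–265.

Kothari, P.K., Meka, R., Raghavendra, P., 2017. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In: Proceedings of the 49th ACM Symposium on Theory of Computing, pp. 590–603.

Lamothe, F., Rachelson, E., Haït, A., Baudoin, C., Dupé, J.-B., 2023. Dynamic unsplittable flows with path-change penalties: new formulations and solution schemes for large instances. arXiv:2303.15558.

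Martin, R.K., Rardin, R.L., Campbell, B.A., 1990. Polyhedral characterization of discrete dynamic programming. Operations Research 38 (1), 127–138.

Van Vyve, M., Wolsey, L.A., 2006. Approximate extended formulations. Mathematical Programming 105, 501–522.

Yannakakis, M., 1991. Expressing combinatorial optimization problems by linear programs. Journal of Computer and System Sciences 43 (3), 441–466.

Yao, A.C., 1982. Space-time tradeoff for answering range queries. In: Proceedings of the 14th ACM Symposium on Theory of Computing, pp. 128–136.
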